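# Linear and Semidefinite Formulations Implying the Cover Cuts for Single Delay Management

Claude

*Autonomous unpublished manuscript*

The Delay Management Problem asks which vehicles should wait for a delayed feeder. Its path formulation can be strengthened by the cover cuts of Dal Sasso, De Giovanni and Labbé. We ask how large a formulation must be to imply all these cuts, if it may use additional variables but may not depend on the numbers of passengers. Assume integer times and a fixed bound $k\ge2$ on the transfers per passenger. Let $N$ be the number of events and passenger paths plus the initial delay, and let $h$ bound the number of connections along which the delay can spread in succession. Although separation is NP-hard, a linear formulation of size $N^{O(\log h)}$ implies every cut. The order of this exponent is optimal, even for approximations: polynomial size guarantees a fraction $1/k$ of the bound given by the cuts, and any larger fixed fraction requires size $N^{\Omega(\log h)}$ in the worst case. Semidefinite formulations guarantee any fixed fraction below one with size $N^{O(\sqrt{\log h})}$. For fractions above $1/k$ and $N$ large with respect to $h$, their exponent is optimal up to a factor $O(\sqrt{\log\log h})$.

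*Key words:* Delay Management; Cover Cuts; Extended Formulations; Semidefinite Programming

## Introduction

Many journeys in public transportation involve a change of vehicle. When a feeder is late, the operator must either hold the connecting vehicle, which passes the delay on, or let it leave, which strands the transferring passengers. The *Delay Management Problem (DMP)* is to take these decisions so that the total passenger delay is minimum. We consider the version with one known initial delay, fixed passenger routes and a common period for all lines.

This problem was modelled by Schöbel (2001), and its complexity was studied by Gatto et al. (2005). Heilporn et al. (2008) gave a formulation with one constraint for each way in which the delay can reach a destination. De Giovanni et al. (2014) derived cover cuts from these constraints, and Dal Sasso et al. (2019) strengthened them by counting a passenger path only once, however many of its connections the delay crosses. The stronger cuts are effective, but the heuristics used to separate them are slow, and better procedures were left for future research.

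We ask whether separation can be avoided: *how large must a formulation be in order to imply all the cover cuts?* It is allowed to be stronger than the cuts, so hardness of separation does not settle the question. For instance, the clique inequalities of the stable set problem are NP-hard to separate, but they are implied by a linear formulation of quasi-polynomial size (Yannakakis 1991) and by a semidefinite one of polynomial size (Grötschel et al. 1988).

We say that a relaxation has *loss* at most $\alpha$ if its bound is at least $1/\alpha$ times the bound given by all the cuts, for all numbers of passengers. Table 1 summarizes our results. In particular, unlike clique inequalities, cover cuts are not implied by any semidefinite formulation of polynomial size. The lower bounds use no complexity assumption.

**Table 1.** Worst-case size of a relaxation independent of the numbers of passengers, for integer times and fixed $k\ge2$ and $\alpha$. The semidefinite lower bound is for $N$ large with respect to $h$.

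| Loss | Linear | Semidefinite |
|---|---|---|
| $\alpha\ge k$ | $N^{O(1)}$ | $N^{O(1)}$ |
| $1<\alpha<k$ | $N^{\Theta(\log h)}$ | $N^{\Omega(\sqrt{\log h/\log\log h})}$ to $N^{O(\sqrt{\log h})}$ |
| $\alpha=1$ | $N^{\Theta(\log h)}$ | $N^{\Omega(\sqrt{\log h/\log\log h})}$ to $N^{O(\log h)}$ |

Among related works, the closest is Fiorini et al. (2021). Building on Hrubeš (2012), they turn a monotone formula for a 0-1 set into a linear relaxation that satisfies all its valid covering inequalities $x(W)\ge1$. Our linear upper bound applies their procedure to the recursion of Savitch (1970). Göös et al. (2018) prove lower bounds for such inequalities by comparing linear and superlinear growth in the number of violated constraints. We use this principle too, but their instances have no shallow decision trees, whereas in ours binary search finds a violation. The underlying statement is the induction principle, whose Nullstellensatz degree is logarithmic (Buss and Pitassi 1998). We pass from degree to size by the theorems of Kothari et al. (2017) and Lee et al. (2015). Inequalities that count each label of a path once also occur in label cut problems, where Zhang and Tang (2019) study their integrality gap. To our knowledge, the semidefinite construction and both lower bounds are new.

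Section 1 recalls the model and the cuts, and Section 2 shows that separation is NP-hard. Section 3 presents three formulations, and Section 4 proves the lower bounds. Final remarks are given in Section 5.

## 1. Basic formulations and valid inequalities

The network is an acyclic Arr-Arr graph $(K,A^R\cup A^C)$ whose nodes are arrival events. The direct-ride arcs $A^R$ form node-disjoint paths, one for each vehicle, and $A^C$ is the set of connection arcs. Arc $(i,j)$ has an integer slack $s_{ij}\ge0$. Node 1 has an integer initial delay $D\ge1$, and $T\ge D$ is the period. Each passenger path $p\in P$ ends at a node $v_p$ and carries $c_p\ge0$ passengers. Connections on no passenger path are deleted.

Let $x_p=1$ if path $p$ is dropped; this is $1-z_p$ in the notation of Dal Sasso et al. (2019). For $x\in\{0,1\}^P$, a connection is *kept* if it lies on some $p$ with $x_p=0$. A *delay path* is a path $q$ starting at node 1 with
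$$\delta(q)=D-\sum_{(i,j)\in q}s_{ij}>0 .$$
The delay $d^x_v$ at node $v$ is the largest $\delta(q)$ over the delay paths to $v$ whose connections are all kept, or 0 if there is none. DMP is to minimize
$$\sum_{p\in P}c_p\,(Tx_p+u_p)\tag{1}$$
over the set $X$ of pairs $(x,u)\in\{0,1\}^P\times\mathbb R_+^P$ such that $u_p\ge d^x_{v_p}$ whenever $x_p=0$.

Let $p\in P$, let $q$ be a delay path ending at $v_p$, and let $W\subseteq P$ contain $p$ and *cover* $q$, meaning that every connection of $q$ lies on a path of $W$. Writing $x(W)=\sum_{w\in W}x_w$, the corresponding *cover cut* is
$$x(W)+\frac{u_p}{\delta(q)}\ge1 .\tag{2}$$
We denote by $C$ the set of points of $[0,1]^P\times\mathbb R^P_+$ satisfying all these cuts.

Inequality (2) is cut (34) of Dal Sasso et al. (2019). They use truncated slacks, which coincide with $s_{ij}$ on delay paths. They also omit some paths $q$, whose cuts follow from that of a path without connections. Each nonredundant path constraint of their model MILP2' reads $u_p\ge\delta(q)-\sum_{w\in W}\gamma_wx_w$ with all $\gamma_w\ge\delta(q)$, and so follows from (2). Hence $C$ is the linear relaxation of MILP2' with all their cuts added.

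We set $N=|K|+|P|+D$. Passenger paths have at most $k\ge1$ connections, and delay paths have at most $h\ge2$.

A *relaxation* is a convex set $Q\supseteq X$ that does not depend on $c$. It is *linear of size $s$* if it is a projection of a polyhedron described by $s$ inequalities and any number of equations. It is *semidefinite of size $s$* if it is a projection of the solution set of a linear matrix inequality of order $s$. Let $\operatorname{val}(Q,c)$ be the infimum of (1) over $Q$. Then $Q$ has *loss at most $\alpha$* if
$$\operatorname{val}(C,c)\le\alpha\operatorname{val}(Q,c)\qquad\text{for all }c\ge0 .$$
This holds whenever $Q\subseteq[0,1]^P\times\mathbb R^P_+$ satisfies all the cuts (2) with right-hand side $1/\alpha$. Indeed, $(x,u)\in Q$ then gives $(\min\{1,\alpha x\},\alpha u)\in C$.

## 2. Cut separation

All our hard instances come from one construction. Let $H$ be a digraph with layers $0,\dots,n$, whose arcs lead from one layer to the next. Layer 0 consists of node 1, and layer $n$ consists of a node $\bar v$. A *bundle* is a nonempty set of at most $k$ arcs leaving distinct layers. We are given a family of bundles containing every arc.

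**LEMMA 1.** *There is a network with $D=1$, $h=3n$, at most $k$ connections per passenger path, and $N$ linear in the number of nodes of $H$ plus the total size of the bundles, with the following properties. Its passenger paths are the bundles, some auxiliary paths, and a path $p_0$.*

*(i) The cuts with minimal $W$ are the inequalities $x(W)+u_{p_0}\ge1$ obtained by choosing a path from 1 to $\bar v$ in $H$ and, for each of its arcs, a bundle containing it. The set $W$ consists of the chosen bundles, $p_0$ and $2n$ auxiliary paths.*

*(ii) Let $\mathcal B$ be a set of bundles such that every path from 1 to $\bar v$ in $H$ has an arc all of whose bundles are in $\mathcal B$. Dropping exactly $\mathcal B$ and setting $u=0$ gives a point of $X$.*

*Proof.* Start from the nodes of $H$. For a bundle with arcs $(i_1,j_1),\dots,(i_r,j_r)$, in layer order, create nodes $a_1,b_1,\dots,a_r,b_r$. Add the connections $(i_m,a_m)$, $(a_m,b_m)$, $(b_m,j_m)$ with slack 0, and the ride arcs $(b_m,a_{m+1})$ for $m<r$. Whenever $v$ is a node of $H$, an $a_m$ or a $b_r$, add a new node $v^*$ and a ride arc $(v,v^*)$. Finally, add a new node $o$ and a ride arc $(o,\bar v)$. All ride arcs have slack 1. They form disjoint paths, and the graph is acyclic.

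The bundle becomes the passenger path $(a_1,b_1,\dots,a_r,b_r,b_r^*)$. The auxiliary paths are $(i_m,a_m,a_m^*)$ and $(b_m,j_m,j_m^*)$, and $p_0=(o,\bar v)$.

Delay paths use no ride arc, so $\bar v$ is the only destination they reach. The delay paths to $\bar v$ correspond to the choices in (i), and each connection lies on exactly one passenger path. Both claims follow. □

The next result is a variant of the hardness of finding a path with few labels (see Hassin et al. 2007).

**PROPOSITION 1.** *Deciding whether a rational point violates a cover cut is NP-hard, even for $k=2$ and $D=1$.*

*Proof.* Consider the problem of deciding whether a graph $(V,E)$ without isolated vertices has a cut with at least $m$ edges, where $1\le m\le|E|$. Let $H$ be a series of pairs of parallel branches $(v,0)$ and $(v,1)$, one pair for each $v\in V$. Each branch has one arc for every edge at $v$.

For each edge $vv'$ and each $\sigma\in\{0,1\}$, bundle the arc of this edge on $(v,\sigma)$ with its arc on $(v',1-\sigma)$. A path of $H$ defines a bipartition of $V$. It meets one bundle for each cut edge and two for each other edge.

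Set $x_w=1/(2|E|-m+1)$ for all bundles, and set all other variables to zero. By Lemma 1(i), a cover cut is violated if and only if some bipartition cuts at least $m$ edges. □

## 3. Extended formulations

### 3.1. A formulation of polynomial size

If a passenger path may be counted once for each of its connections, a standard potential formulation suffices.

**PROPOSITION 2.** *There is a linear relaxation of size $N^{O(1)}$ with loss at most $k$.*

*Proof.* Besides $x\in[0,1]^P$ and $u\ge0$, use variables $y^p_{v,t}$ for $p\in P$, $v\in K$ and $t=1,\dots,D$. Impose $y^p_{1,D}=1-x_p$ and $u_p\ge t\,y^p_{v_p,t}$. For every arc $(i,j)$ and $t>s_{ij}$, impose
$$y^p_{j,t-s_{ij}}\ge\begin{cases}y^p_{i,t}&\text{if }(i,j)\in A^R\text{ or }(i,j)\in p,\\ y^p_{i,t}-x_w&\text{otherwise, for each }w\in P\text{ containing }(i,j).\end{cases}$$
A point of $X$ extends to a solution by $y^p_{v,t}=(1-x_p)\,\mathbf 1[d^x_v\ge t]$. Given a cut (2), summing the constraints along $q$ yields $u_p/\delta(q)\ge1-x_p-k\,x(W\setminus\{p\})$. □

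### 3.2. A formulation implying all the cuts

A *leg* is a path, possibly a single node, in which only the last arc may be a connection. Since ride arcs form disjoint paths, there are polynomially many legs. With $L=\lceil\log_2(h+1)\rceil$, every delay path is a concatenation of $2^L$ legs.

**PROPOSITION 3.** *There is a linear relaxation $Q\subseteq C$ of size $O\big(|P|^2D\,(4|K|D)^L\big)=N^{O(\log h)}$.*

*Proof.* For $a,b\in K$ and $0\le t<D$, we define polytopes $Q_r(a,b,t)\subseteq[0,1]^P$. The polytope $Q_0(a,b,t)$ is empty if some leg from $a$ to $b$ with slack at most $t$ has no connection. Otherwise it is the face of the cube on which $x_w=1$ for every $w$ containing the connection of such a leg. Recursively,
$$Q_{r+1}(a,b,t)=\bigcap_{g\in K}\ \bigcap_{t'=0}^{t}\operatorname{conv}\big(Q_r(a,g,t')\cup Q_r(g,b,t-t')\big).$$

Say that a binary $x$ *blocks* $(a,b,t)$ if every path from $a$ to $b$ with slack at most $t$ has a connection that is not kept. The following facts are immediate for $r=0$ and follow by induction.

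(a) *If $x$ blocks $(a,b,t)$, then $x\in Q_r(a,b,t)$.* Indeed, for all $g$ and $t'$, it blocks $(a,g,t')$ or $(g,b,t-t')$.

(b) *If $W$ covers a path from $a$ to $b$ made of $2^r$ legs and with slack at most $t$, then $x(W)\ge1$ on $Q_r(a,b,t)$.* Indeed, let $g$ split the path into halves, and let $t'$ be the slack of the first half. The inequality holds on both polytopes of the corresponding union.

For each $p\in P$, require $(x,u'_p)$, for some $u'_p\le u_p$, to lie in the convex hull of the sets
$$\{x\in[0,1]^P:x_p=1\}\times\{0\},\qquad[0,1]^P\times\{D\},\qquad Q_L(1,v_p,D-t-1)\times\{t\}\quad(0\le t<D).$$
This defines $Q$. If $x$ is binary and $d^x_{v_p}=t<D$, then $x$ blocks $(1,v_p,D-t-1)$. So $X\subseteq Q$ by (a).

A cut (2) clearly holds on the first two sets, and on the others when $t\ge\delta(q)$. When $t<\delta(q)$, the slack of $q$ is at most $D-t-1$, and (b) applies. Hence $Q\subseteq C$.

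The convex hull of a union of polytopes has a formulation whose size is the sum of their sizes plus their number (Balas 1998). The sizes $s_r$ at level $r$ therefore satisfy $s_0\le2|P|$ and $s_{r+1}\le|K|D(2s_r+2)$, which gives the bound. □

### 3.3. A semidefinite formulation

The proof above locates a dropped connection by $L$ bisections. In a semidefinite formulation, the test that all $L$ bisections lead to a given connection can be approximated by a Chebyshev polynomial of degree $O(\sqrt L)$.

**PROPOSITION 4.** *For $0<\varepsilon\le1$, there is a semidefinite relaxation with loss at most $1+\varepsilon$ and size*
$$N^{O\left(k+\sqrt{\log h}\,\log(2k/\varepsilon)\right)} .$$

The relaxation is a moment relaxation in the sense of Lasserre (2001). It is described and analyzed in Appendix A.

## 4. Lower bounds

**PROPOSITION 5.** *Fix $k\ge2$ and $1\le\alpha<k$. There is $\theta>0$ such that the following holds for every sufficiently large $h$, on networks with $D=1$, at most $k$ connections per passenger path and at most $h$ per delay path.*

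*(i) On infinitely many such networks, every linear relaxation with loss at most $\alpha$ has size at least $N^{\theta\log h}$. One of them has $N\le h^{1/\theta}$, so the worst-case size is $N^{\Omega(\log N)}$.*

*(ii) On infinitely many such networks, every semidefinite relaxation with loss at most $\alpha$ has size at least $N^{\theta\sqrt{\log h/\log\log h}}$.*

We first define a function that counts dropped passenger paths along one delay path. We then show that lower bounds on it need certificates of high degree, and finally embed it in a network.

### 4.1. A counting function

Take a complete ordered $M$-ary tree of depth $\Lambda$, and call every set of one or $k$ leaves a *label*. We build a line of $n$ steps by visiting the leaves from left to right. Leaf $e$ contributes a *block* of consecutive steps $(e,\lambda)$, one for each label $\lambda\ni e$. Consecutive blocks are joined by a *separator* step, which has a new label of its own. Every label has at most $k$ steps, and $n\le2M^{k\Lambda}$.

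Step $i$ joins the points $i-1$ and $i$, and every point belongs to exactly one block. Give the points binary values $y_0=1,\ y_1,\dots,y_{n-1},\ y_n=0$. Step $i$ is a *descent* if $y_{i-1}=1$ and $y_i=0$. Define
$$F(y)=\text{number of labels having at least one descent}.$$
Then $F\ge1$, and $F$ is a polynomial of degree at most $2k$.

Let $E$ be a nonempty set of leaves. A node of the tree is *active* if its subtree meets $E$. The leaves of $E$ have *status* $*$. Any other leaf has status 1 if all active children of its lowest active ancestor lie to its right, and status 0 otherwise.

Choose a label $\lambda(e)\ni e$ for each $e\in E$. On the block of $e\in E$, set $y=1$ before step $(e,\lambda(e))$ and $y=0$ after it. On every other block, set $y$ equal to the status of its leaf.

By induction on the height, the points below an active node begin with 1, end with 0, and have no descent at a separator. Indeed, the children before the first active child carry only ones, and all the other children end with 0. Thus $y_0=1$, $y_n=0$, and the descents are exactly the steps $(e,\lambda(e))$.

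### 4.2. Degree bounds

A *pattern* is the indicator, as a function of $E$, that certain leaves have prescribed statuses. It is *anchored* if at least one prescribed status is $*$.

In a tree of depth $L$, draw a random set $E$ as follows. Choose a uniformly random set $S$ of $t$ depths among $0,\dots,L-1$. Starting from the root, give each active node a uniformly random set of $k$ active children if its depth is in $S$, and one uniformly random active child otherwise. Then $|E|=k^t$. For a function $f$ of $E$, put
$$\bar f_t=k^{-t}\,\mathbb E\,f(E).$$

The following lemmata limit how well a combination of small patterns can detect that the tree branches. They are proved in Appendix B.

**LEMMA 2.** *Let $M=k$, $t\ge1$ and $2rt\le L$. If $f$ is a nonnegative combination of anchored patterns on at most $r$ leaves, then $\bar f_1\le\bar f_0+\frac2t\bar f_t$.*

**LEMMA 3.** *Let $M=L^2+1$, $t\le L$ and $\rho=r^2/L\le1/(8k)$. If $f$ is a real combination of anchored patterns on at most $r$ leaves, and $|f(E)|\le\Gamma|E|$ for all nonempty $E$, then $|\bar f_t-\bar f_0|\le(32t+8k)\,\Gamma\rho$.*

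For a nonnegative function $f$ on a cube, $\deg_+f$ is the least $r$ such that $f$ is a nonnegative combination of conjunctions of at most $r$ literals. Similarly, $\deg_{\rm sos}f$ is the least $2r$ such that $f$ is a sum of squares of polynomials of degree at most $r$.

**LEMMA 4.** *Fix $k\ge2$ and $1/k<\gamma\le1$.*

*(i) For $M=k$ and $\Lambda=L$, we have $\deg_+(F-\gamma)=\Omega(L)$.*

*(ii) For $M=L^2+1$ and $\Lambda=2L$, we have $\deg_{\rm sos}(F-\gamma)=\Omega(\sqrt L)$.*

*Proof.* (i) Write $F-\gamma$ as a nonnegative combination of conjunctions of at most $r$ literals. Let $y(E)$ be the vector obtained with the labels $\lambda(e)=\{e\}$, so that $F(y(E))=|E|$. Let $f(E)$ be the total weight of the conjunctions that hold at $y(E)$ and involve a point of an active block.

The contribution of a conjunction depends only on the statuses of the leaves whose blocks it involves. Hence $f$ is a nonnegative combination of anchored patterns on at most $r$ leaves. Since $f(E)\le|E|-\gamma$, we have $\bar f_0\le1-\gamma$ and $\bar f_t\le1$.

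If $|E|=k$, let $\hat y(E)$ be obtained with $\lambda(e)=E$ for all $e\in E$. It agrees with $y(E)$ outside the active blocks, and $F(\hat y(E))=1$. So the conjunctions that hold at $y(E)$ and are not counted in $f(E)$ weigh at most $1-\gamma$. Therefore $f(E)\ge(k-\gamma)-(1-\gamma)=k-1$, and $\bar f_1\ge1-1/k$.

If $2rt\le L$, Lemma 2 now gives $\gamma\le1/k+2/t$. Fixing $t>2/(\gamma-1/k)$, we conclude that $r>L/(2t)$.

(ii) Write $F-\gamma=\|G\|^2$, where $G$ is a vector of polynomials of degree at most $r$. Suppose that $\rho=r^2/L$ is small. Constants in $O(\cdot)$ below depend only on $k$.

Identify the leaves with pairs $(a,b)$ of leaves of the tree of depth $L$, and consider sets $E=A\times B$. The status of $(a,b)$ is the status of $a$ with respect to $A$ if $a\notin A$, and that of $b$ with respect to $B$ otherwise.

Let $y(A,B)$ use singleton labels. If $|A|=k$, let $\hat y(A,B)$ use the labels $\lambda(a,b)=A\times\{b\}$. Then
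$$F(y(A,B))=|A||B|,\qquad F(\hat y(A,B))=|B| .$$
For a uniformly random leaf $b$, consider the variance
$$f(A)=\mathbb E_b\|G(y(A,\{b\}))\|^2-\|\mathbb E_b\,G(y(A,\{b\}))\|^2 .$$
We bound $\bar f_1$ from above and from below.

Expanding $G$ expresses $f$ as a combination of covariances of two monomials. Each covariance depends only on the statuses of at most $2r$ leaves with respect to $A$, and it vanishes if none of them is active. Moreover, $0\le f(A)\le|A|-\gamma$. Lemma 3, applied with $2r$ leaves and $t=1$, gives
$$\bar f_1\le1-\gamma+O(\rho).\tag{3}$$

Next, fix $A$ with $|A|=k$ and a unit vector $z$, and put
$$g(B)=\big\langle z,\ G(y(A,B))-G(\hat y(A,B))\big\rangle .$$
The contribution of a monomial depends only on the statuses of at most $r$ leaves with respect to $B$, and it vanishes if none of them is active. Also $|g(B)|\le2\sqrt{k|B|}$. Hence $|\bar g_t|\le2k^{(1-t)/2}$, and Lemma 3 applies with $\Gamma=2\sqrt k$. For $1\le t\le L$ it gives
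$$|\mathbb E_b\,g(\{b\})|=|\bar g_0|\le\eta,\qquad\text{where }\eta=2k^{(1-t)/2}+O(t\rho).$$
This holds for every $z$, and $\|G(\hat y(A,\{b\}))\|^2=1-\gamma$. Therefore $\|\mathbb E_b\,G(y(A,\{b\}))\|\le\sqrt{1-\gamma}+\eta$, and
$$f(A)\ge k-\gamma-\big(\sqrt{1-\gamma}+\eta\big)^2\ge k-1-2\eta-\eta^2 .$$

Averaging over $A$ and using (3), we obtain $\gamma\le1/k+(2\eta+\eta^2)/k+O(\rho)$. For a large fixed $t$, this is false once $\rho$ is below a positive constant. Hence $r=\Omega(\sqrt L)$. □

### 4.3. From degree to size

The nonnegative rank of a matrix is the least $s$ for which its entries can be written as $\langle U_a,V_\beta\rangle$ with $U_a,V_\beta\in\mathbb R^s_+$. The positive semidefinite (psd) rank is defined in the same way, with psd matrices of order $s$.

For $f:\{0,1\}^m\to\mathbb R_+$, let $\mathbf S(f,\ell)$ be the matrix whose rows are indexed by $a\in\{1,\dots,\ell\}^m$, whose columns are indexed by tuples $\beta$ of maps $\beta_i:\{1,\dots,\ell\}\to\{0,1\}$, and whose entries are $f(\beta_1(a_1),\dots,\beta_m(a_m))$. The following results are proved in the cited papers for matrices whose rows and columns occur in $\mathbf S(f,\ell)$.

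**PROPOSITION 6 (Kothari et al. 2017, Theorem 1.7; Lee et al. 2015, Theorem 1.8).**

*(i) There are constants $\theta_0,\theta_1>0$ with the following property. If $f$ has mean 1, $\eta\ge1/m$, and $\ell\ge m^{\theta_1}$ is a power of two, then $\mathbf S(f,\ell)$ has nonnegative rank at least $\ell^{\,\theta_0(\deg_+(f+\eta)-8\deg f)}$.*

*(ii) If $\deg_{\rm sos}f=r+2$, there is $\theta_f>0$ such that $\mathbf S(f,\ell)$ has psd rank at least $\theta_f(\ell/\log\ell)^{r/4}$ for all $\ell\ge2m$.*

*Proof of Proposition 5.* Put $\gamma=1/\alpha$, and take the line of $n$ steps defining $F$. Let $H$ have $\ell$ nodes in each of the layers $1,\dots,n-1$, and all arcs between consecutive layers. The arcs entering layer $i$ represent step $i$. For every label, each choice of one arc for each of its steps is a bundle. Lemma 1 gives a network with $N=O(n\ell^{2k})$ whose delay paths have at most $3n$ connections.

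A row $a$ of $\mathbf S(F-\gamma,\ell)$ is a path from 1 to $\bar v$ in $H$. For each label, its arcs at the steps of that label form a bundle. Let $W$ be the set given by Lemma 1(i) for these bundles. Define $c^a$ by putting $T$ passengers on $p_0$, one on every other path of $W$, and none elsewhere. Since $T\ge1$, the objective is at least $T(x(W)+u_{p_0})$, so $\operatorname{val}(C,c^a)\ge T$. On a relaxation $Q$ with loss at most $\alpha$, the objective is therefore at least $\gamma T$.

A column $\beta$ gives binary values to the nodes of $H$, where node 1 has value 1 and $\bar v$ has value 0. Drop every bundle containing an arc from a node of value 1 to a node of value 0. By Lemma 1(ii), this gives a point of $X$ with $u=0$. Its cost under $c^a$ is $T\,F(\beta_1(a_1),\dots,\beta_{n-1}(a_{n-1}))$.

Thus $T\,\mathbf S(F-\gamma,\ell)$ is a matrix of slacks of inequalities valid for $Q$, evaluated at points of $Q$. If $Q$ is linear of size $s$, Farkas' lemma bounds its nonnegative rank by $s+1$ (Yannakakis 1991). If $Q$ is semidefinite, the same bound holds for the psd rank, by duality on the smallest face of the cone containing all feasible matrices (see Gouveia et al. 2013).

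For (i), take $M=k$ and $\Lambda=L$, with $L$ maximal subject to $6k^{kL}\le h$. Then $3n\le h$ and $L=\Theta(\log h)$. Fix $\gamma'\in(1/k,\gamma)$, let $\mu\in(0,n]$ be the mean of $F-\gamma$, and put
$$f=(F-\gamma)/\mu,\qquad\eta=(\gamma-\gamma')/\mu .$$
Regard $f$ as a function of $m=\lceil n/(\gamma-\gamma')\rceil$ variables by adding dummy ones. This changes neither degrees nor ranks, and it ensures $\eta\ge1/m$.

By Lemma 4(i), $\deg_+(f+\eta)=\deg_+(F-\gamma')=\Omega(L)$, whereas $\deg f\le2k$. For every power of two $\ell\ge\max\{m,m^{\theta_1}\}$, Proposition 6(i) gives $s\ge\ell^{\Omega(L)}=N^{\Omega(\log h)}$. The smallest such $\ell$ gives $N=h^{O(1)}$.

For (ii), take $M=L^2+1$ and $\Lambda=2L$, with $L$ maximal subject to $6M^{2kL}\le h$. Then $L=\Theta(\log h/\log\log h)$. Lemma 4(ii) and Proposition 6(ii) give $s\ge N^{\Omega(\sqrt L)}$ for all sufficiently large $\ell$. □

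We remark that, in these networks, the binary vectors $x$ that keep the delay away from $\bar v$ are recognized by a monotone circuit of size $O(N)$. The inequalities $x(W)\ge1$ are valid for them, and $\mathbf S(F-1,\ell)$ is a matrix of their slacks. Hence the polynomial size bound of Fiorini et al. (2021) cannot be extended from monotone formulas to monotone circuits, even with semidefinite relaxations.

## 5. Conclusions

For integer times and a fixed number $k\ge2$ of transfers, we have determined the order of the size exponent of linear formulations implying the cover cuts of DMP. The exponent jumps at loss $k$. This loss is achievable with polynomial size, whereas any smaller constant loss requires an exponent of order $\log h$, which already suffices to imply every cut. For every fixed loss above one, semidefinite formulations reduce the exponent to $O(\sqrt{\log h})$.

Two gaps remain for semidefinite formulations. For $1<\alpha<k$, our exponents differ by a factor of order $\sqrt{\log\log h}$. For $\alpha=1$, we do not know whether they improve on linear formulations.

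The lower bounds concern relaxations that are independent of the numbers of passengers, so they do not limit cutting plane methods guided by the objective. We have not tested the formulations computationally.

## Appendix A: Proof of Proposition 4

**The relaxation.** Consider Boolean indeterminates $\xi_w$ for $w\in P$ and $y_{v,t}$ for $v\in K$ and $1\le t\le D$, with $y_{1,D}$ replaced by 1. Polynomials are identified with the functions they define on Boolean points. The variables of the relaxation are $u\ge0$ and a linear functional $\mathcal E$ on the polynomials of degree at most $2r$. We set $x_w=\mathcal E[\xi_w]$ and impose the following constraints.

1. $\mathcal E[1]=1$, and $\mathcal E[g^2]\ge0$ whenever $\deg g\le r$.
2. For every leg from $i$ to $j$ with slack $s$ that ends with a connection of $w\in P$, every $t>s$, and every monomial $g$ of degree at most $2r-3$,
$$\mathcal E\big[g\,y_{i,t}(1-y_{j,t-s})(1-\xi_w)\big]=0 .$$
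3. For every $p\in P$, every leg from $i$ to $v_p$ with slack $s$ and no connection, and every $t>s$,
$$u_p\ge(t-s)\,\mathcal E[y_{i,t}(1-\xi_p)] .$$

This is a semidefinite system of size $N^{O(r)}$, and it implies $x\in[0,1]^P$. A point of $X$ extends to a solution by letting $\mathcal E$ be evaluation at $\xi=x$ and $y_{v,t}=\mathbf 1[d^x_v\ge t]$.

**Certificates.** Let $L=\lceil\log_2(h+1)\rceil\ge2$ and $\zeta=\sqrt{\varepsilon/k}$. With $\mathrm{Ch}_d$ the Chebyshev polynomial of degree $d$, put
$$\varphi(\tau)=\mathrm{Ch}_d\Big(\frac{L+1-2\tau}{L-1}\Big)\Big/\mathrm{Ch}_d\Big(\frac{L+1}{L-1}\Big).$$
For a suitable $d=O(\sqrt L\log(2k/\varepsilon))$, we have $\varphi(0)=1$, $|\varphi|\le1$ on $[0,L]$, and $|\varphi|\le\zeta$ on $[1,L]$.

Call a polynomial *certified* if it is a sum of squares of polynomials of degree $O(k+d)$. We choose $r=O(k+d)$ large enough for the finitely many types of certificates below, so that $\mathcal E$ is nonnegative on them. Note that a 0/1-valued polynomial is its own square.

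We use the following fact. If $\tau$ is a sum of $\ell$ 0/1-valued polynomials of degree at most 2, and $\psi$ has degree $2d$ and is nonnegative on $[0,\ell]$, then $\psi(\tau)$ is certified. Indeed, the Markov–Lukács theorem (Szegő 1975, Theorem 1.21.1) gives $\psi(\tau)=\psi_1(\tau)^2+\tau(\ell-\tau)\psi_2(\tau)^2$ with $\deg\psi_i\le d$, and $\tau(\ell-\tau)$ is a sum of 0/1-valued polynomials.

Fix a cut (2), and let $q$ have $m\le h$ connections. For $j\le m$, choose $w_j\in W$ containing the $j$th connection, and put $w_{m+1}=p$. Each path of $W$ occurs at most $k+1$ times in this sequence.

Put $Y_0=1$. For $1\le j\le m$, put $Y_j=y_{v,t}$, where $v$ is the head of the $j$th connection and $t$ is $D$ minus the slack of $q$ up to $v$. For $m<j\le2^L$, put $Y_j=0$. For each interval $I=(a,b]$ obtained by repeated bisection of $(0,2^L]$, define
$$\Delta_I=Y_a(1-Y_b),\qquad\tau_I=\sum_{J\supseteq I}(1-\Delta_J),\qquad\omega_I=\Delta_I\,\varphi(\tau_I)^2 ,$$
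where $J$ ranges over such intervals. The root interval has $\Delta=\omega=1$. We use the index $j$ for the interval $(j-1,j]$, so that $\tau_j$ is a sum of $L$ 0/1-valued terms.

If $I'$ and $I''$ are the halves of $I$, then $\Delta_{I'}\varphi(\tau_{I'})^2=\Delta_{I'}\varphi(\tau_I)^2$, and similarly for $I''$. Hence
$$\omega_{I'}+\omega_{I''}-\omega_I=(\Delta_{I'}+\Delta_{I''}-\Delta_I)\,\varphi(\tau_I)^2 .$$
The first factor is 1 if the values of $Y$ at the left end, midpoint and right end of $I$ are $010$ or $101$, and it is 0 otherwise. So the right-hand side is a square. Summing over $I$ and noting that $\omega_j=0$ for $j>m+1$, we obtain
$$\sum_{j=1}^{m+1}\mathcal E[\omega_j]\ge1 .\tag{4}$$

We next claim that, for every set $Z$ of at most $k+1$ indices,
$$1+\varepsilon-\sum_{j\in Z}\omega_j\quad\text{is certified.}\tag{5}$$
At most $k$ intervals have an element of $Z$ in each half. Fix the values of the at most $3k$ variables at their ends and midpoints. The two halves of an interval cannot both have $\Delta=1$. So every $j\in Z$, with at most one exception, lies in an interval whose $\Delta$ has been fixed to 0.

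For such a $j$, $\tau_j$ equals 1 plus a sum of $L-1$ 0/1-valued terms, so $\zeta^2-\varphi(\tau_j)^2$ is certified on this subcube. For every $j$, both $1-\varphi(\tau_j)^2$ and $\varphi(\tau_j)^2-\omega_j$ are certified. Since $k\zeta^2=\varepsilon$, this proves (5) on the subcube. Multiplying by the indicator of the subcube and summing over all fixings proves (5).

Finally, constraint 2 gives $\mathcal E[\omega_j]=\mathcal E[\xi_{w_j}\omega_j]$ for $j\le m$. The polynomial $(1-\xi_p)(Y_m-\omega_{m+1})=(1-\xi_p)Y_m(1-\varphi(\tau_{m+1})^2)$ is certified, so constraint 3 gives
$$\mathcal E[\omega_{m+1}]\le\mathcal E[\xi_p\,\omega_{m+1}]+u_p/\delta(q).$$
Substitute these relations in (4), group the indices by $w_j$, and use (5) multiplied by $\xi_w$ for each group. The result is $1\le(1+\varepsilon)\,x(W)+u_p/\delta(q)$. □

## Appendix B: Proofs of technical lemmas

*Proof of Lemma 2.* By linearity, it suffices to consider one pattern $\Phi$. Let $e$ be a leaf that it prescribes to be active. For every $S$ of size $t$, the probability that $e\in E$ is $k^{t-L}$. Hence $\bar\Phi_t=k^{-L}\pi_t$, where $\pi_t$ is the probability of $\Phi$ given $e\in E$. We must show that $\pi_1\le\pi_0+2\pi_t/t$.

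Select one child of every inner node: the child towards $e$ for ancestors of $e$, and an independent uniform child for the other nodes. Let $E_S$ be the set of leaves reached by following all children at depths in $S$ and the selected child elsewhere. This set has the conditional distribution of $E$ given $S$ and $e\in E$.

If $\Phi$ holds for $E_\emptyset=\{e\}$, then $\pi_0=1$ and we are done. Otherwise some leaf $e'$ has a prescribed status different from its status with respect to $\{e\}$. Let $i$ be the depth of the lowest common ancestor of $e$ and $e'$. If $i\notin S$, then $e'$ has the same status with respect to $E_S$ and $\{e\}$, so $\Phi$ fails. Consequently $\pi_1=\Pr[\Phi(E_{\{i\}})=1]/L$.

Now fix selections for which $\Phi$ holds at $E_{\{i\}}$, and let $S$ be a random set of size $t$ containing $i$. In passing from $E_{\{i\}}$ to $E_S$, active leaves remain active. An inactive leaf keeps its status unless the depth of its lowest active ancestor belongs to $S\setminus\{i\}$. So $\Phi$ remains true with probability at least $1-r(t-1)/(L-1)\ge1/2$.

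A random set of size $t$ contains $i$ with probability $t/L$. Hence $\pi_t\ge t\pi_1/2$. □

*Proof of Lemma 3.* We use symmetrization and Markov's inequality, as in Nisan and Szegedy (1994). If a polynomial $\phi$ has degree at most $d$ and $\ell\ge2d^2$ is an integer, then
$$|\phi(a)-\phi(0)|\le\frac{4ad^2}{\ell}\max_{j\in\{0,\dots,\ell\}}|\phi(j)|\qquad(0\le a\le\ell).\tag{6}$$
Indeed, let $\|\phi\|$ be the maximum of $|\phi|$ on $[0,\ell]$. Markov's inequality gives $|\phi'|\le2d^2\|\phi\|/\ell$. Every point is within $1/2$ of an integer, so $\|\phi\|\le2\max_j|\phi(j)|$, and (6) follows.

For $m\in\{1,\dots,M\}^L$, let each inner node of depth $i$ independently select a uniform set of $m_i$ children. Let $E$ be the set of leaves reached from the root, and put
$$\Psi(m)=\mathbb E f(E)\Big/\prod_im_i .$$
Then $|\Psi|\le\Gamma$.

We claim that $\Psi$ is a linear combination of products $\prod_i\phi_i(m_i)$ in each of which all but at most $2r$ factors are polynomials of degree less than $r$. Split each pattern into disjoint events by specifying the lowest active ancestor of every leaf prescribed to be inactive. Let $U$ be the union of the paths from the root to these ancestors and to the leaves prescribed to be active. Each event is an intersection of independent conditions on the selections at the nodes of $U$.

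At most $2r$ depths contain a specified ancestor or a branching node of $U$. At any other depth $i$, each of the $j$ nodes of $U$ only has to select one given child, which contributes $(m_i/M)^j$. Here $j\le r$, and $j\ge1$ because the pattern is anchored. Division by $m_i$ proves the claim.

By (6), with $\ell=M-1=L^2$ and the variable shifted by one, the functional $\phi\mapsto\phi(k)-\phi(1)$ on polynomials of degree less than $r$ has norm at most $4k\rho/L$ with respect to the maximum over $\{1,\dots,M\}$. By the Hahn–Banach theorem, it extends with the same norm to a functional $\kappa$ on all functions on this set. Define
$$\mathcal L_0\phi=\phi(1),\qquad\mathcal L_1\phi=\phi(k)-\kappa(\phi).$$
These two functionals agree on polynomials of degree less than $r$.

Let $\tilde\Psi(S)$ be obtained by applying $\mathcal L_1$ to $\Psi$ in the coordinates of $S$ and $\mathcal L_0$ in the others. By the claim, $\tilde\Psi$ is a linear combination of functions each depending on at most $2r$ of the indicators $\mathbf 1[i\in S]$. Its average $\tilde\Psi_t$ over the sets of size $t$ is therefore a polynomial of degree at most $2r$ in $t\in\{0,\dots,L\}$.

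Expand the functionals $\mathcal L_1$. The terms without $\kappa$ average to $\bar f_t$, so
$$|\tilde\Psi_t-\bar f_t|\le\big((1+4k\rho/L)^L-1\big)\Gamma\le8k\rho\,\Gamma\le\Gamma .$$
In particular, $|\tilde\Psi_t|\le2\Gamma$ for $t=0,\dots,L$. Also $\tilde\Psi_0=\bar f_0$. Since $L\ge8r^2$, inequality (6) gives $|\tilde\Psi_t-\tilde\Psi_0|\le32t\rho\,\Gamma$. Adding the two estimates proves the lemma. □
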